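\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{^{\intercal}}

\title{On the Price of Infrequent Restarts in Function-Free\\ Secant Regularization Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The objective-function-free regularization method of Cartis, Jerad and Welzel recomputes its $p$th-order tensor every $m$ iterations and uses lazy, PSB or DFP updates in between. We study how the factor multiplying $\epsilon^{-(p+1)/p}$ in its worst-case iteration count depends on $m$, for small $\epsilon$ and with the other parameters fixed. For lazy updates with the method's finite difference restart, a bounded $p$th derivative and dimension $n\ge100$, this factor is $m^{(p+1)/p}$ up to logarithms. For PSB with $p=2$ and $n\ge 2$, it is of order exactly $m^3$. For DFP with $p,n\ge2$ and a small enough lower curvature threshold, it is $e^{\Theta(m)}$. In these three cases, no choice of $m$ improves the factor $n$ in the evaluation complexity of the finite difference variants. For odd $p\ge3$ and a small enough threshold, we also construct a smooth strongly convex function of two variables on which the DFP variant diverges to infinity if it is never restarted, and otherwise takes a number of iterations exponential in $m$ to halve the gradient norm. Every step in every example is a global minimizer of the model.
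\end{abstract}

\section{Introduction}

We are interested in the cost of finding a point with $\|\nabla f(x)\|\le\epsilon$ for the problem
\begin{equation}
\min_{x\in\R^n}f(x),
\end{equation}
where $f$ may be nonconvex and has a Lipschitz continuous $p$th derivative, $p\ge2$. With exact derivatives, adaptive regularization needs $\mathcal O(\epsilon^{-(p+1)/p})$ evaluations \cite{BGMST}, and this order is optimal \cite{CDHS}. Objective-function-free (OFFO) methods attain the same order \cite{GJT1}, even with derivative errors of the size of the last few steps \cite{GJT2}.

Cartis, Jerad and Welzel \cite{CJW} used this tolerance to globalize the high-order secant updates of \cite{WH}. Their method, \texttt{ARp-approx}, restarts its $p$th-order tensor every $m$ iterations. In between, it keeps the tensor fixed or applies a PSB or DFP update. For fixed $m$, all variants need $\mathcal O(\epsilon^{-(p+1)/p})$ iterations, hence $\mathcal O(n\epsilon^{-(p+1)/p})$ evaluations of order $p-1$ when restarts use finite differences. The constants in that analysis are exponential in $m$ for every variant. Its authors suggest that a finer analysis and a good choice of $m$ could reduce the factor $n$. They also note that the constants may be worse for DFP, and list replacing the restarts as a research direction.

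Other lazy methods support the first suggestion. Building on \cite{DCJ,DG1}, Doikov and Grapiglia \cite{DG2} use function values to adapt the regularization and lose only a factor $m^{1/p}$, which gives $\mathcal O(n^{1/p}\epsilon^{-(p+1)/p})$ evaluations. For $p=2$, acceleration lowers the dimension factor to $n^{1/3}$ up to logarithms \cite{ABSZ}, and \cite{Wu} gives lower bounds on the trade-off between gradient and Hessian queries. Lower bounds valid for all algorithms cannot exceed these rates, so they do not tell us whether \texttt{ARp-approx} can match them.

We show that tuning $m$ does not achieve this, and that the secant updates can make the worst case much larger than lazy updates do for a bounded $p$th derivative. Under the assumptions of \cite{CJW}, and with all parameters other than $m$ fixed, our results are as follows.
\begin{itemize}
\item The lazy and PSB variants need $\mathcal O(m^{p+1}\epsilon^{-(p+1)/p})$ iterations (Theorem~\ref{upper}). For $p=2$, PSB attains this bound in two variables when $\epsilon$ is small (Theorem~\ref{psb}).
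\item If $\nabla^pf$ is bounded, the lazy variant needs $\mathcal O((m\log(2m)/\epsilon)^{(p+1)/p})$ iterations. With finite difference restarts, $n\ge100$ and small $\epsilon$, this is sharp up to the logarithm. The lower bound also holds for PSB when $p$ is odd and $n\ge100m$ (Theorem~\ref{fd}).
\item For every $\gamma>1$ and $n\ge 2$, the DFP variant can need $\Omega(\gamma^m\epsilon^{-(p+1)/p})$ iterations, provided its lower curvature threshold is small enough (Theorem~\ref{dfp}).
\item Under the same proviso, for odd $p\ge3$, the DFP variant without restarts can diverge on a strongly convex function in the plane. On the same function, the restarted method takes $\Omega((4/3)^m)$ iterations to halve the gradient norm (Theorem~\ref{convex}).
\end{itemize}
These lower bounds also apply to the search for second-order points. Corollary~\ref{calls} draws the consequence for the factor $n$.

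As is usual for slow convergence examples \cite{CGT,GJT1} and quasi-Newton counterexamples \cite{Dai,Liu}, we first prescribe a run and then interpolate its data. The closest result to Theorem~\ref{convex} is that of Liu et al.\ \cite{Liu}, who show that classical DFP with a Wolfe line search can fail on a uniformly convex function with a H\"older continuous Hessian. Their iterates stay bounded and their matrices are positive definite. Our function is infinitely differentiable, and the mechanism is different: the step follows a spurious negative direction of the tensor, and the update replaces it with a more negative one.

\paragraph{Notations.} We write $q=p+1$. The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced tensor norms, $e_i$ for the coordinate vectors, and $P_{sym}$ for tensor symmetrization. For a matrix $P$, the tensor $T[P]^p$ maps $(a_1,\dots,a_p)$ to $T[Pa_1,\dots,Pa_p]$. The positive constants $c$ and $C$ may change from line to line, but never depend on $m$, $n$, $\epsilon$ or the iteration index.

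We fix a smooth radial cut-off $\psi$ with values in $[0,1]$, equal to $1$ for $\|x\|\le\frac12$ and to $0$ for $\|x\|\ge1$, with the same profile in every dimension. If $0<h\le1$ and $D$ is a symmetric tensor of order $i\le p$ with $\|D\|\le Ch^{q-i}$, then the Leibniz rule gives
\begin{equation}\label{bump}
\big\|\nabla^j\big(\psi(x/h)\,D[x]^i\big)\big\|\le Ch^{q-j}\le C,\qquad 0\le j\le q.
\end{equation}

Section~\ref{s:frame} recalls the method and Section~\ref{s:upper} proves the upper bounds. Section~\ref{s:ex} gives the examples, and Section~\ref{s:conc} discusses what remains open.

\section{The Regularization Framework}\label{s:frame}

\subsection{Algorithmic description}

The method starts from $x_0=0$ and $\sigma_0>0$. Write $g_k=\nabla f(x_k)$, $y_k=g_{k+1}-g_k$ and $r_k=\|s_k\|$. Given a symmetric tensor $T_k$, the model is\footnote{The last term of $Q_k$ carries the Taylor coefficient $1/p!$, as in the proofs of \cite{CJW}.}
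\[
M_k(s)=Q_k(s)+\frac{\sigma_k}{q!}\|s\|^q,\qquad
Q_k(s)=\sum_{i=1}^{p-1}\frac{\nabla^if(x_k)[s]^i}{i!}+\frac{T_k[s]^p}{p!}.
\]
For fixed $\theta_1,\theta_2>1$, the step must satisfy
\begin{equation}\label{tests}
M_k(s_k)\le0,\qquad\|\nabla Q_k(s_k)\|\le\frac{\theta_1\sigma_kr_k^p}{p!},\qquad
\lambda_{\min}(\nabla^2Q_k(s_k))\ge-\frac{\theta_2\sigma_kr_k^{p-1}}{(p-1)!}.
\end{equation}
It is always accepted, and
\begin{equation}\label{sigma}
x_{k+1}=x_k+s_k,\qquad\sigma_{k+1}=\sigma_k(1+r_k^q).
\end{equation}
Global minimizers of $M_k$ satisfy \eqref{tests}. We call a run \emph{exact} if all its steps are global minimizers. We denote by $N(\epsilon)$ the first $k$ with $\|g_k\|\le\epsilon$.

\paragraph{Restarts.} If $m$ divides $k$, then either $T_k=\nabla^pf(x_k)$, or
\begin{equation}\label{fdrule}
T_k=P_{sym}\Big(\sum_{i=1}^n\frac{\nabla^{p-1}f(x_k+h_ke_i)-\nabla^{p-1}f(x_k)}{h_k}\otimes e_i\Big),\qquad
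h_k=\frac{\min(1,\sum_{i=1}^mr_{k-i})}{\sqrt n},
\end{equation}
where $h_0=1/\sqrt n$. We write $\bar k=m\lfloor k/m\rfloor$ for the latest restart. The value $m=\infty$ means that only $T_0$ is computed in this way.

\paragraph{Updates.} Between restarts, the \emph{lazy} update is $T_{k+1}=T_k$. Let $\widetilde T_k=\int_0^1\nabla^pf(x_k+ts_k)\,dt$. By \cite[Theorem~4.1(d)]{WH}, the secant updates are given by
\begin{equation}\label{secant}
T_{k+1}-\widetilde T_k=(T_k-\widetilde T_k)[P_k]^p,\qquad
P_k=I-\frac{s_ks_k\T}{s_k\T s_k}\ \ \text{(PSB)},\qquad
P_k=I-\frac{s_ky_k\T}{s_k\T y_k}\ \ \text{(DFP)}.
\end{equation}
The DFP variant has two thresholds $0<\mu\le\Lambda$, and it sets $T_{k+1}=T_k$ unless
\begin{equation}\label{guard}
|s_k\T y_k|\ge\mu r_k^2\quad\text{and}\quad\|y_k\|\le\Lambda r_k.
\end{equation}
Since $P_kx-x$ is parallel to $s_k$, formula \eqref{secant} implies
\begin{equation}\label{homog}
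T_{k+1}=T_k[P_k]^p\qquad\text{whenever }\nabla^{p-1}f(x_{k+1})=\nabla^{p-1}f(x_k).
\end{equation}

Multiplying $f,\sigma_0,\epsilon,\mu,\Lambda$ by a common positive number changes neither the iterates nor $N(\epsilon)$. We refer to this as \emph{scaling}.

\subsection{Assumptions and tensor error bound}

We use the assumptions of \cite{CJW}, with one letter for all the problem constants.

\begin{assumption}\label{a1}
$f$ is $p$ times continuously differentiable and $\nabla^pf$ is $L$-Lipschitz. The quantities $f(0)-\inf f$, $\|\nabla f(0)\|$ and $\|\nabla^2f(0)\|$ are at most $L$.
\end{assumption}
\begin{assumption}\label{a2}
If $p\ge3$, then $\|\nabla^pf(x)\|\le L$ and $\nabla^if(x)[d]^i\ge-L$ for all $x$, all $\|d\|\le1$ and $3\le i<p$.
\end{assumption}

Let $\F(L)$ be the class of such functions, and let $E_k=\|T_k-\nabla^pf(x_k)\|$. Set $\kappa=1$ for the lazy and PSB updates, and $\kappa=(\Lambda/\mu)^p$ for DFP.

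\begin{lemma}
Suppose that Assumption~\ref{a1} holds and $m<\infty$. Then
\begin{equation}\label{err}
E_k\le\kappa^mL\Big(\mathbf 1_{k<m}+\sum_{j=\max(0,k-2m)}^{k-1}r_j\Big).
\end{equation}
\end{lemma}
\begin{proof}
Each difference quotient in \eqref{fdrule} has error at most $Lh_k/2$, so $E_k\le L\sqrt n\,h_k/2$ at a restart. The DFP projector has norm at most $r_k\|y_k\|/|s_k\T y_k|\le\Lambda/\mu$. Hence all three updates satisfy $\|T_{k+1}-\widetilde T_k\|\le\kappa\|T_k-\widetilde T_k\|$. The tensor $\widetilde T_k$ is within $Lr_k/2$ of both $\nabla^pf(x_k)$ and $\nabla^pf(x_{k+1})$, so $E_{k+1}\le\kappa(E_k+Lr_k)$. Iterating from $\bar k$ gives \eqref{err}.
\end{proof}

\section{Complexity Analysis with an Explicit Restart Period}\label{s:upper}

We first prove the bounds against which the examples will be measured. Part (iii) below is the argument of \cite{DCJ,DG2} adapted to \eqref{sigma}. We include it because it shows that a restriction on $\sigma_0$ is needed in Theorem~\ref{fd}.

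\begin{theorem}\label{upper}
Let $f\in\F(L)$, $m<\infty$ and $0<\epsilon\le1$. The following bounds hold for every run and either restart, with $C$ depending only on $p,L,\sigma_0,\theta_1,\theta_2$.
\begin{itemize}
\item[(i)] $N(\epsilon)\le Cw^{p+1}\epsilon^{-(p+1)/p}$, where $w=m\kappa^{(p+1)m}$. In particular, $w=m$ for lazy and PSB updates.
\item[(ii)] For the lazy update, if $\|\nabla^pf\|\le L$ everywhere, then $N(\epsilon)\le C(m\log(2m)/\epsilon)^{(p+1)/p}$.
\item[(iii)] For lazy and PSB updates, if $\sigma_0\ge8(p+1)mL$, then $N(\epsilon)\le C\sigma_0^{1/p}\epsilon^{-(p+1)/p}$, with $C$ independent of $\sigma_0$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\beta_k=\max(0,-\lambda_{\min}(\nabla^2f(x_k)))$ and $S_k=\sum_{j<k}r_j^q$. By \eqref{sigma}, $S_k\le(\sigma_k-\sigma_0)/\sigma_0$, and $\sigma_kr_k^i\le\sigma_{k+1}$ for $0\le i\le q$.

Taylor's theorem and the first test in \eqref{tests} give
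$q!\,(f(x_{j+1})-f(x_j))\le-(\sigma_{j+1}-\sigma_j)+Lr_j^q+qE_jr_j^p$. Summing, we obtain
\begin{equation}\label{u1}
\sigma_k\le\sigma_0+q!\,L+\sum_{j<k}\big(Lr_j^q+qE_jr_j^p\big).
\end{equation}
The other two tests and Taylor's theorem give
\begin{equation}\label{u2}
\|g_{k+1}\|\le C(\sigma_kr_k^p+E_kr_k^{p-1}),\qquad
\beta_{k+1}\le C(\sigma_kr_k^{p-1}+E_kr_k^{p-2}).
\end{equation}
The first test and Assumption~\ref{a2} also give $\sigma_kr_k^q\le C(1+\|g_k\|+\beta_k+E_k)\max(r_k,r_k^p)$, so
\begin{equation}\label{u3}
r_k\le1+C(1+\|g_k\|+\beta_k+E_k)/\sigma_k.
\end{equation}

\emph{Parts (ii) and (iii).} Here $\kappa=1$. By \eqref{err} and Minkowski's inequality, $(\sum_{j<k}E_j^q)^{1/q}\le L(m^{1/q}+2mS_k^{1/q})$. Applying H\"older's inequality in \eqref{u1} and \eqref{u2}, we get
\begin{align}
\sigma_k-\sigma_0&\le(q!+q)L+4qmLS_k,\label{u4}\\
\sum_{j<k}\|g_{j+1}\|^{q/p}&\le C\big(\sigma_k^{1/p}(\sigma_k-\sigma_0)+m^{1/p}(1+mS_k)\big).\label{u5}
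\end{align}
In (iii), the last term of \eqref{u4} is at most $(\sigma_k-\sigma_0)/2$. Thus $\sigma_k-\sigma_0\le C$ and $mS_k\le C$, and \eqref{u5} gives the claim.

In (ii) we have $E_k\le3L$. Then \eqref{u2} gives $\|g_k\|+\beta_k\le C\sigma_k$, and \eqref{u3} gives $r_k\le C$. Hence $S_k\le C\log(\sigma_k/\sigma_0)$ by \eqref{sigma}. Now \eqref{u4} implies $\sigma_k\le Cm\log(2m)$ and $S_k\le C\log(2m)$, and \eqref{u5} again concludes.

\emph{Part (i).} Let $W=w^{p/q}$. By \eqref{err} and H\"older's inequality, $E_k\le CW\sigma_k^{1/q}$. Also $r_{k-1}\le C\sigma_k^{1/q}$. So \eqref{u2} gives $\|g_k\|+\beta_k+E_k\le C(\sigma_k+W\sigma_k^{p/q})$, and \eqref{u3} gives
\begin{equation}\label{u6}
r_k\le C(1+W\sigma_k^{-1/q})\le CW.
\end{equation}
Let $a\ge\sigma_0$ be a constant to be chosen, and let $J$ be the index, if any, with $\sigma_J\le aw<\sigma_{J+1}$. Splitting the sum at $J$,
\[
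S_k':=\sum_{j<k,\,j\ne J}r_j^q\le\frac{aw}{\sigma_0}+\frac{\sigma_k}{aw}.
\]
The length $r_J$ appears in at most $2m$ of the bounds \eqref{err}. Therefore
\begin{equation}\label{u7}
\Big(\sum_{j<k}E_j^q\Big)^{1/q}\le C\kappa^m\big(m^{1/q}W+m(S_k')^{1/q}\big)\le Cw(1+S_k')^{1/q}.
\end{equation}
The terms $j\ne J$ in \eqref{u1} thus total at most $C_1w(1+S_k')$, with $C_1$ independent of $a$. By \eqref{u6}, the term $j=J$ is at most $C(W^q+W\sigma_J^{1/q})\le C(w^p+a^{1/q}w)$. With $a=\max(\sigma_0,2C_1)$, we obtain $\sigma_k\le Cw^p+\sigma_k/2$. Hence $\sigma_k\le Cw^p$ and $S_k'\le Cw^{p-1}$. Finally, \eqref{u2}, \eqref{u7} and H\"older's inequality give
\[
\sum_{j<k,\,j\ne J}\|g_{j+1}\|^{q/p}\le C\big(\sigma_k^{q/p}+w^{q/p}(1+S_k')\big)\le Cw^q.\qedhere
\]
\end{proof}

\section{Worst-Case Examples for the Update Rules}\label{s:ex}

\subsection{Finite Difference Variant}

If the recent steps have length $r$, the rule \eqref{fdrule} allows a tensor error of order $mr$. We show that one smooth function can produce such an error at every restart, and that the error can prevent all progress until $\sigma_k$ reaches order $mL$.

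\begin{theorem}\label{fd}
Consider the restart \eqref{fdrule} with either
\begin{itemize}
\item[(a)] the lazy update, $p\ge2$ and $n\ge100$; or
\item[(b)] the PSB update, $p\ge3$ odd and $n\ge100m$.
\end{itemize}
There is $c_p>0$, depending only on $p$, with the following property. If $\sigma_0\le c_pmL$, then for all sufficiently small $\epsilon$ there is $f\in\F(L)$, with derivatives of orders $1,\dots,p+1$ bounded by $L$, on which the exact run has
\[
N(\epsilon)\ge c_p\,(mL/\epsilon)^{(p+1)/p}.
\]
\end{theorem}

\begin{proof}
In this proof, $c$ and $C$ depend only on $p$. By scaling, it suffices to assume $\sigma_0\le m$ and to find $f$ with derivatives of orders $0,\dots,q$ bounded by $C$ and with $N(\epsilon)\ge c(m/\epsilon)^{q/p}$.

Let $\nu=1$ in case (a) and $\nu=m$ in case (b). Take orthonormal vectors $u_0,\dots,u_\nu$ whose entries are at most $\sqrt{2/n}$ in absolute value, for instance from the discrete cosine basis. Let $V$ be their span and write $s_{(j)}=u_j\T s$.

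We prescribe steps $s_k\in V$, define $\sigma_k$ by \eqref{sigma}, and stop at the first $K$ with $\sigma_K>2m$. Put $\hat\sigma_k=(1-\epsilon)\sigma_{\bar k}$. We also prescribe tensors $T_k$ and a function $F_0$. Let $\widehat M_k$ be the model formed from $F_0$, $T_k$ and $\hat\sigma_k$. Step 1 arranges that $s_k$ minimizes $\widehat M_k$ globally, and that at each restart
\begin{equation}\label{cols}
T_k=\nabla^pF_0(x_k)+P_{sym}\Big(\sum_{i=1}^nG_{k,i}\otimes e_i\Big),\qquad\|G_{k,i}\|\le\frac{Cmr_k}{\sqrt n},
\end{equation}
for symmetric tensors $G_{k,i}$ of order $p-1$.

\emph{Step 1 for even $p$.} Let $\delta=(2(p-1)!\,\epsilon/m)^{1/p}$ and $t=x_{(0)}+\delta$. Set
\begin{gather*}
F_0(x)=\frac{m\delta}{p!}t^p\psi(t),\qquad s_k=2\delta\big((-1)^{k+1}u_0+u_1\big),\\
T_k[s]^p=m\delta(1-2^{1-p})s_{(0)}^p-\frac{\hat\sigma_kr_k}p\big(s_{(0)}^2+s_{(1)}^2\big)^{p/2}.
\end{gather*}
At $x_k$, the variable $t$ equals $t_k=(-1)^k\delta$. Up to an additive constant,
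\[
p!\,\widehat M_k(s)=m\delta\Big[(t_k+s_{(0)})^p-2^{1-p}s_{(0)}^p\Big]+\hat\sigma_k\Big[\frac{\|s\|^q}q-\frac{r_k}p\big(s_{(0)}^2+s_{(1)}^2\big)^{p/2}\Big].
\]
The derivative of the first bracket in $s_{(0)}$ has the sign of $t_k+s_{(0)}/2$, so this bracket is least at $s_{(0)}=-2t_k$. The second is least at every $s\in V$ of norm $r_k$. Thus $s_k$ minimizes both.

Since $\hat\sigma_k\le2m$, we can write $(T_k-\nabla^pF_0(x_k))[s]^p=s_{(0)}G[s]^{p-1}+s_{(1)}G'[s]^{p-1}$ with $\|G\|,\|G'\|\le Cmr_k$. Then \eqref{cols} holds with $G_{k,i}=(e_i\T u_0)G+(e_i\T u_1)G'$.

\emph{Step 1 for odd $p$.} Consider the coercive function
\[
U_\eta(a,b)=\eta a(1-b^{p-1})-b^p/p+(a^2+b^2)^{q/2}/q.
\]
The point $(0,1)$ is critical for every $\eta$. For $\eta=0$ it is the unique global minimizer, and the Hessian there is the identity. So it is still the global minimizer for some small $\eta>0$, which we fix.

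Let $j_k=1$ in case (a) and $j_k=k-\bar k+1$ in case (b). Set
\begin{gather*}
F_0(x)=2\epsilon x_{(0)}\psi(x_{(0)}),\qquad r_k=\Big(\frac{2\,p!\,\epsilon}{\eta\hat\sigma_k}\Big)^{1/p},\qquad s_k=r_ku_{j_k},\\
T_k[s]^p=-\hat\sigma_kr_k\sum_{j=j_k}^\nu\Big(\frac{s_{(j)}}p+\eta s_{(0)}\Big)s_{(j)}^{p-1}.
\end{gather*}
For $\xi\in\R^n$, let $b$ be the $\ell_{p-1}$ norm of $(\xi_{(j)})_{j_k\le j\le\nu}$. Since $p-1\ge2$ is even, we have $\sum_j\xi_{(j)}^{p-1}=b^{p-1}$, $\sum_j\xi_{(j)}^p\le b^p$ and $\|\xi\|^2\ge\xi_{(0)}^2+b^2$. Hence
\[
p!\,\widehat M_k(r_k\xi)\ge\hat\sigma_kr_k^q\,U_\eta(\xi_{(0)},b)\ge\hat\sigma_kr_k^q\,U_\eta(0,1)=p!\,\widehat M_k(s_k).
\]
Property \eqref{cols} holds with $G_{k,i}=-\hat\sigma_kr_k\sum_{j=1}^\nu e_i\T(u_j/p+\eta u_0)\,u_j^{\otimes(p-1)}$, because $\|\sum_ja_ju_j^{\otimes(p-1)}\|\le\max_j|a_j|$.

\emph{Step 2: correcting the gradients.} In both cases the steps tend to zero with $\epsilon$. So, for small $\epsilon$, we have $0<\sigma_k-\hat\sigma_k\le1$ for $k<K$. Moreover $r_k$ is nonincreasing, is constant on each period, and loses at most a factor $2$ from one period to the next. Define
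\[
z_k=\frac{(\sigma_k-\hat\sigma_k)r_k^{p-1}}{p!}s_k,\qquad
F(x)=F_0(x)-\sum_{k<K}\psi\Big(\frac{3(x-x_k)}{r_k}\Big)z_k\T(x-x_k).
\]
Since $\|x_{k'}-x_k\|\ge r_k$ for $k'>k$, the supports are disjoint. By \eqref{bump}, the derivatives of $F$ up to order $q$ are bounded by $C$. The model formed from $F$, $T_k$ and $\sigma_k$ is
\[
\widehat M_k(s)+\Big[\frac{\sigma_k-\hat\sigma_k}{q!}\|s\|^q-z_k\T s\Big].
\]
The bracket is strictly convex with minimizer $s_k$. So $s_k$ is the unique global minimizer of this model.

\emph{Step 3: correcting the finite differences.} For each restart $k<K$, let $x_{k,i}=x_k+h_ke_i$ and
\[
D_{k,i}=\nabla^{p-1}F(x_k)+h_k\nabla^pF(x_k)[e_i]+h_kG_{k,i}-\nabla^{p-1}F(x_{k,i}).
\]
Since $h_k\ge mr_k/\sqrt n$, Taylor's theorem and \eqref{cols} give $\|D_{k,i}\|\le Ch_k^2$. Define
\[
f(x)=F(x)+\sum_{k,i}\psi\Big(\frac{2(x-x_{k,i})}{h_k}\Big)\frac{D_{k,i}[x-x_{k,i}]^{p-1}}{(p-1)!}.
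\]
We check that the supporting balls, of radius $h_k/2$, avoid $V$ and each other.
\begin{itemize}
\item The projection of $e_i$ on $V$ has squared norm at most $2(\nu+1)/n\le1/25$. So each ball is at distance at least $h_k/3$ from $V$.
\item For fixed $k$, the centres are $\sqrt2h_k$ apart, and the balls lie within $3h_k/2$ of $x_k$.
\item For restarts $m\le k<k'$, we have $h_{k'}\le h_k\le2mr_k/\sqrt n$. The distance $\|x_{k'}-x_k\|$ is at least $mr_k/\sqrt2$ in case (a) and $\sqrt m\,r_k$ in case (b). Both exceed $3h_k$.
\item For $k\ge m$, $h_k$ tends to zero with $\epsilon$ while $h_0$ is fixed. So these balls are closer to $V$ than those with $k=0$.
\end{itemize}
By \eqref{bump}, $f$ has the required bounds. It equals $F$ near $V$, and by \eqref{cols} the rule \eqref{fdrule} returns the prescribed $T_k$.

\emph{Step 4: the run.} In case (a), the prescribed tensor is constant on each period. In case (b), $\nabla^{p-1}f$ vanishes at $x_0,\dots,x_{K-1}$, so by \eqref{homog} the PSB update deletes exactly the term $j=j_k$ from $T_k$. The exact run is therefore the prescribed one.

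For $k<K$ we have $|u_0\T\nabla F_0(x_k)|=2\epsilon$, and $-u_0\T z_k$ is zero or has the same sign. Thus $N(\epsilon)\ge K$. Let $k_1$ be the last index with $\sigma_{k_1}\le m$. For small $\epsilon$ and $k_1\le k<K$, we have $\hat\sigma_k\ge m/2$, hence $r_k\le C(\epsilon/m)^{1/p}$. We conclude that
\[
\log2\le\log(\sigma_K/\sigma_{k_1})\le\sum_{k_1\le k<K}r_k^q\le CK(\epsilon/m)^{q/p}.\qedhere
\]
\end{proof}

Together with Theorem~\ref{upper}(iii), this exhibits a threshold in $\sigma_0$. The choice $\sigma_0=8(p+1)mL$ gives the factor $m^{1/p}$, whereas $\sigma_0=c_pmL$ gives at least $m^{1+1/p}$. Underestimating $L$ by a constant factor can therefore multiply the iteration count by order $m$.

\subsection{The PSB Update}

The next two examples use the first period to make $\sigma_m$ large, and then place $x_m$ on a long gentle slope. For $H\ge1$ and $0<\epsilon<1$, let
\[
\Phi_H(t)=8H-2\epsilon t\,\psi\big(\epsilon t/(4H)\big).
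\]
Then $0\le\Phi_H\le16H$ and $|\Phi_H^{(j)}|\le CH(\epsilon/H)^j$ for $j\le q$. On $|t|\le2H/\epsilon$, the function is affine with slope $-2\epsilon$.

\begin{lemma}\label{ramp}
Consider an exact run, a restart $k_0\le N(\epsilon)$ and a unit vector $d$. Suppose that $f(x)=\Phi_H(d\T(x-x_{k_0}))$ near all the points $x_{k_0}+td+he_i$ with $t\ge0$ and $0\le h\le1$. Then, for every variant,
\[
N(\epsilon)\ge(2\,p!)^{-1/p}H\sigma_{k_0}^{1/p}\epsilon^{-(p+1)/p}.
\]
\end{lemma}
\begin{proof}
We argue by induction on $k\ge k_0$. While $d\T(x_k-x_{k_0})\le H/\epsilon$, the method sees only an affine function. Hence $T_k=0$, $\|g_k\|=2\epsilon$ and $s_k=(2\,p!\,\epsilon/\sigma_k)^{1/p}d$. The bound follows from $\sigma_k\ge\sigma_{k_0}$.
\end{proof}

A single PSB update can turn large positive curvature, not yet seen by the model, into large negative curvature. This is enough to attain the bound of Theorem~\ref{upper}(i).

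\begin{theorem}\label{psb}
Let $p=2$ and $\sigma_0>0$, and use the PSB update with either restart. There are $L,c>0$, depending only on $\sigma_0$, such that for all $m\ge1$, $n\ge2$ and $0<\epsilon<\frac12\sigma_0m^{-2/3}$, some $f\in\F(L)$ admits an exact run with
\[
N(\epsilon)\ge c\,m^3\epsilon^{-3/2}.
\]
\end{theorem}

\begin{proof}
By scaling, take $\sigma_0=2$. For $m<300$, apply Lemma~\ref{ramp} with $k_0=0$ to $\Phi_1(e_1\T x)$. So let $m\ge300$, $\delta=m^{-1/3}$ and $R=m^{2/3}$. Our function depends only on the first two coordinates $(t,z)$, and the exact run stays in their plane. We use the classical characterization of a global minimizer of the cubic model \cite{NP}: the matrix $T_k+\frac12\sigma_kr_kI$ is positive semidefinite and maps $s_k$ to $-g_k$.

Start from
\[
F(t,z)=\psi\Big(\frac{(t,z)}{8R}\Big)\Big(-\delta^2t+150R\big(1-\psi(4t/R)\big)z^2\Big).
\]
We have $F\ge-8$. The part involving $z^2$ is $R^3$ times a fixed compactly supported function of $(t,z)/R$, and the other part is such a function itself. So $\|\nabla^3F\|\le C$. Since $F$ is affine on the unit ball, $T_0=0$ for either restart.

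On the $t$-axis with $|t|\le4R$, the gradient is $-\delta^2e_1$. Thus, for $k\le m-3$, we have $T_k=0$ and $s_k=\delta(2/\sigma_k)^{1/2}e_1$. It follows that $\sigma_{m-2}\le2(1+\delta^3)^m\le2e$ and $\delta/2\le r_k\le\delta$. Hence $x_{m-2}=t_*e_1$ with $R/3\le t_*\le R$.

Now add to $F$ the function $-\delta^2z\,\psi(4(t-t_*,z)/\delta)$. It has a bounded third derivative and does not affect the earlier iterates. Let $u=(e_1+e_2)/\sqrt2$ and $u'=(e_2-e_1)/\sqrt2$. Then $g_{m-2}=-\sqrt2\delta^2u$, and the PSB update gives
\[
T_{m-2}=-b(e_1e_2\T+e_2e_1\T),\qquad b=\delta^2/r_{m-3}\le2\delta.
\]
The vectors $u$ and $u'$ are eigenvectors, with eigenvalues $-b$ and $b$. So $s_{m-2}=ru$, where $\frac12\sigma_{m-2}r^2-br=\sqrt2\delta^2$. This gives $\delta/2\le r\le3\delta$ and $\sigma_{m-1}\le2e(1+27/m)\le6$.

The point $x_{m-1}$ lies outside the support of the added function. Therefore
\[
y_{m-2}=\big(\delta^2+300Rr/\sqrt2\big)e_2=\lambda r(u+u')\qquad\text{with }\lambda\ge150R.
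\]
By \eqref{secant}, $T_{m-1}u=\lambda(u+u')$ and $T_{m-1}[u']^2=b$. Since $e_1=(u-u')/\sqrt2$,
\[
T_{m-1}[e_1]^2=(b-\lambda)/2\le-60R.
\]
Any global minimizer of $M_{m-1}$ therefore has $r_{m-1}\ge20R$. Choose one. Then $\sigma_m\ge R^3$ and $\|x_m\|\ge18R$.

Let $d=x_m/\|x_m\|$, and let $\Theta$ be a fixed smooth nondecreasing function equal to $0$ on $(-\infty,9]$ and to $1$ on $[10,\infty)$. We obtain $f$ by further adding
\[
\Theta(d\T x/R)\,\Phi_{R^3}\big(d\T(x-x_m)\big).
\]
This term is nonnegative and vanishes near all the points evaluated before iteration $m$. Its third derivative is bounded, because $|\Phi_{R^3}^{(j)}|\le CR^{3-j}$. Thus $f\in\F(L)$ for an absolute constant $L$. For $k<m$ we have $\|g_k\|\ge\delta^2>\epsilon$. Lemma~\ref{ramp} with $k_0=m$ gives $N(\epsilon)\ge cR^3R^{3/2}\epsilon^{-3/2}=cm^3\epsilon^{-3/2}$.
\end{proof}

\subsection{The DFP Update}

In the plane, the DFP projector has rank one. It maps a negative rank-one tensor to another, whose axis is orthogonal to the last step. If that tensor dominates the model, the next step follows the new axis, and the iterates form a staircase. Since the projector is oblique, the tensor can grow geometrically along this staircase.

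We first run the recursion on prescribed data, with exact steps and without restarts or the test \eqref{guard}. Let $(d_0,d_1)$ be an orthonormal basis of $\R^2$, and set $d_{k+2}=d_k$. We take
\[
T_0=-\chi_0d_0^{\otimes p},\qquad\chi_0=4\sigma_0/p,\qquad g_{k+1}=g_k+y_k.
\]
For $p\ge3$, the derivatives of orders $2,\dots,p-1$ at every iterate are those of $\frac12x\T Ax$. We use two sets of data, written in the basis $(d_0,d_1)$.

\begin{description}
\item[Data I] (any $p\ge2$ and $\gamma>1$). Let $\tau=3\gamma^2$, $A=0$ and $g_0=-3\tau(1,1)$. The vector $y_k$ runs cyclically through
\[
(1,-\tau),\qquad(-\tau,1),\qquad(\tau-1)(2,-1),\qquad(\tau-1)(-1,2).
\]
These vectors sum to zero. So $g_k$ is periodic, and both its coordinates are at most $-\tau$.
\item[Data II] ($p\ge3$ odd and $\gamma=7/5$). Let $g_0=(1,0)$, $\ell=(1,-1)$, and
\[
A=\begin{pmatrix}17&-4\\-4&1\end{pmatrix},\qquad
y_k=\begin{cases}(A+9\ell\ell\T)s_k&\text{for even }k,\\ As_k&\text{for odd }k.\end{cases}
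\]
\end{description}
If $s_k$ is a positive multiple of $d_k$, then $y_k$ is a positive multiple of $d_k-\tau_kd_{k+1}$. Here $\tau_k$ runs through $(\tau,\tau,\frac12,\frac12)$ for Data I and through $(\frac12,4,\frac12,4)$ for Data II. In both cases,
\begin{equation}\label{growth}
\tau_0\tau_1\tau_2\tau_3>\gamma^4.
\end{equation}

\begin{lemma}\label{stair}
For either set of data there are $r_-,r_+,c>0$, depending only on $p$ and $\gamma$, with the following property. If $\alpha>0$ is small enough and $\sigma_0$ is large enough in terms of $p,\gamma,\alpha$, then for all $k\ge0$,
\begin{gather}
\|s_k/r_k-d_k\|\le\alpha,\qquad r_-\le r_k\le r_+,\qquad\sigma_k\ge c\,\sigma_0\gamma^{pk},\label{st1}\\
r_0=4+\mathcal O(\alpha),\qquad r_{k+1}=(1+\mathcal O(\alpha))\frac{\tau_k^pr_k}{1+r_k^q},\label{st2}
\end{gather}
where the implied constants are absolute.
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
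\end{proof}

We fix $\alpha$ small enough for the estimates below. By \eqref{st1}, there is $C_1\ge1$, depending only on $p$ and $\gamma$, with $s_k\T y_k\ge r_k^2/C_1$ and $\|y_k\|\le C_1r_k$. By scaling, we may assume $\mu=1/C_1$. Then Lemma~\ref{stair} applies and every step passes the test \eqref{guard}, provided that
\begin{equation}\label{small}
\min(\Lambda,\sigma_0)\ge C_0\,\mu
\end{equation}
for a suitable $C_0=C_0(p,\gamma)$. All the products $s_k\T y_k$ are positive, so discarding pairs of negative curvature would not affect the examples.

\begin{theorem}\label{dfp}
Let $p\ge2$ and $\gamma>1$, suppose that \eqref{small} holds, and use the DFP update with either restart. There are $L,c>0$ such that for all $m\ge1$, $n\ge2$ and $0<\epsilon<\mu$, some $f\in\F(L)$ admits an exact run with
\[
N(\epsilon)\ge c\,\gamma^m\epsilon^{-(p+1)/p}.
\]
\end{theorem}

\begin{proof}
Use Data I with $d_0=e_1$ and $d_1=e_2$. Our function again depends only on the first two coordinates. Let $d=(e_1+e_2)/\sqrt2$ and $F(x)=\Phi_1(d\T(x-x_m))$.

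By \eqref{st1}, $d\T s_k\ge0.7r_k$. Let $\varrho_0=2$, and $\varrho_k=\min(r_-,1)/3$ for $k\ge1$. The closed discs with centres $x_k$ and radii $\varrho_k$, for $k<m$, are then disjoint and lie in $\{d\T x<d\T x_m\}$. Put $\pi_0(x)=g_0\T x+T_0[x]^p/p!$, and $\pi_k(x)=g_k\T(x-x_k)$ for $k\ge1$. Define, in the plane,
\[
f(x)=F(x)+\sum_{k<m}\psi\Big(\frac{x-x_k}{\varrho_k}\Big)\big(\pi_k(x)-F(x)\big).
\]
Since the $g_k$ are bounded, $f$ and its derivatives up to order $q$ are bounded independently of $m$, $n$ and $\epsilon$.

On the unit disc, $f$ is the polynomial $\pi_0$ of degree $p$, so both restarts return $T_0$. The derivatives at $x_0,\dots,x_{m-1}$ are the prescribed ones, and $\|g_k\|\ge\tau>\epsilon$ there. So there is an exact run that reaches $x_m$ with $\sigma_m\ge c\gamma^{pm}$. Since $d\T e_i\ge0$ for all $i$, Lemma~\ref{ramp} applies with $k_0=m$ and $H=1$.
\end{proof}

With Theorem~\ref{upper}(i), this shows that the worst-case factor is $e^{\Theta(m)}$. For odd $p$, neither nonconvexity nor a small tolerance is needed for an exponential bound.

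\begin{theorem}\label{convex}
Let $p\ge3$ be odd, suppose that \eqref{small} holds with $\gamma=7/5$, and use the DFP update with either restart. There are $c>0$ and a strongly convex $f\in C^\infty(\R^2)$, with bounded derivatives of each order at least two, for which the following hold.
\begin{itemize}
\item[(i)] For $m=\infty$, there is an exact run with $\|x_k\|\to\infty$ and $f(x_k)\to\infty$.
\item[(ii)] For every finite $m$, there is an exact run with $N(\|g_0\|/2)\ge c\,(4/3)^m$.
\end{itemize}
\end{theorem}

\begin{proof}
Use Data II with $d_0=-e_1$ and $d_1=-e_2$. We look for $f$ in the form
\[
f(x)=g_0\T x+\tfrac12x\T Ax+\phi(\ell\T x)+\zeta(e_1\T x).
\]
The matrix $A$ is positive definite. The function $\phi$ will produce the gradient differences, and $\zeta$ the initial tensor.

\emph{Choice of $\phi$.} Let $k$ be even. Since $p\ge3$, \eqref{st2} gives $r_{k+1}\le\min(r_k,1)/7$, and then $r_{k+2}\ge7r_{k+1}$. Let $\xi_j=\ell\T x_j$ and $\xi_{-1}=0$. By \eqref{st1}, $\xi_{j+1}-\xi_j=(-1)^j(1+\mathcal O(\alpha))r_j$. It follows that
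\[
0=\xi_0<\xi_2<\xi_1<\xi_4<\xi_3<\xi_6<\cdots,
\]
and that for even $k$ the interval $I_k=(\xi_{k-1},\xi_{k+2})$ has length at least $r_k/2$. These intervals are disjoint and contain no $\xi_j$. An even step $k$ crosses $I_k$ and no other interval, and an odd step crosses none.

Let $\phi''$ be a sum of nonnegative rescaled copies of $\psi$, one for each even $k$. The $k$th copy is compactly supported in the last quarter of $I_k$, has a width independent of $k$, and has integral $9\ell\T s_k>0$. Let $\phi$ vanish to the left of the first copy, hence near $(-\infty,1]$. Then $\phi$ is convex, it is affine near each $\xi_j$, and its derivatives of each order at least two are bounded.

\emph{Choice of $\zeta$.} Recall that $h_0=1/\sqrt2$. Let
\[
\zeta(t)=\frac{\chi_0}{p!}t^p\psi(t/\varsigma)+\zeta_1(t),\qquad
\zeta_1''(t)=\frac{\chi_0}{(p-2)!}t^{p-2}\psi\big(4(t-h_0)\big),
\]
where $\zeta_1=0$ on $(-\infty,0]$. The function $\zeta_1$ is convex, and the second derivative of the first term is $\mathcal O(\varsigma^{p-2})$. We choose $\varsigma<1/4$ so small that $\zeta''\ge-\lambda_{\min}(A)/2$. Then $f$ is strongly convex and has the stated derivative bounds.

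We have $\zeta^{(i)}(0)=0$ for $i<p$, $\zeta^{(p)}(0)=\chi_0$ and $\zeta^{(p-1)}(h_0)=\chi_0h_0$. So both restarts return $\chi_0e_1^{\otimes p}$, which equals $-\chi_0d_0^{\otimes p}$ because $p$ is odd. For $k\ge1$ we have $e_1\T x_k\le-2$, where $\zeta$ vanishes. Thus $f$ realizes Data II at every iterate. Since $d_0\T x_k\to\infty$, part (i) follows.

\emph{Part (ii).} The run follows the staircase up to $x_m$, so $\sigma_m\ge c(7/5)^{pm}$. An even step $k$ increases $d_0\T g_k$ by $(26+\mathcal O(\alpha))r_k$, and the next step decreases it by $(4+\mathcal O(\alpha))r_{k+1}$. Hence $\|g_k\|\ge1=\|g_0\|$ for $k\le m$. The Hessian is bounded, so there is a ball $\mathcal B$ centred at $x_m$, with radius independent of $m$, on which $\frac12<\|\nabla f\|\le Cm$.

We may assume that $m$ is large. We claim that, as long as $x_m,\dots,x_k\in\mathcal B$,
\begin{equation}\label{claim}
\|T_k\|\le Cm\qquad\text{and}\qquad r_k\le C(m/\sigma_m)^{1/p}\le m^{-2}.
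\end{equation}
The proof is a bounded deterioration argument in the manner of \cite{BDM}. Suppose that $r_j\le m^{-2}$ for $m\le j<k$. Let $H=\nabla^2f(x_{\bar k})$, and let $\|\cdot\|_H$ denote the norm $(x\T Hx)^{1/2}$ and the norms it induces. These are uniformly equivalent to the Euclidean ones.

For $\bar k\le j<k$ we have $y_j=H_js_j$, where the averaged Hessian $H_j$ satisfies $\|H_j-H\|\le C/m$. The projector $P_j$ is orthogonal for the inner product defined by $H_j$, so $\|P_j\|_H\le1+C/m$. By \eqref{secant},
\[
\|T_{j+1}\|_H\le(1+C/m)^p\|T_j\|_H+C,
\]
and this also holds if the update is skipped. Since $\|T_{\bar k}\|\le C$ and $k-\bar k<m$, we get $\|T_k\|\le Cm$. Now $M_k(s_k)\le0$ gives $\sigma_mr_k^q\le Cm\max(r_k,r_k^p)$, which proves \eqref{claim} for large $m$.

Leaving $\mathcal B$ therefore takes at least $c(\sigma_m/m)^{1/p}\ge c\,(4/3)^m$ iterations.
\end{proof}

\subsection{The number of oracle calls}

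A run with the restart \eqref{fdrule} evaluates $\nabla^{p-1}f$ at least $nN(\epsilon)/m$ times.

\begin{corollary}\label{calls}
Fix $p$ and all the algorithmic parameters except $m$, use the restart \eqref{fdrule}, and let $L$ be a sufficiently large constant. Let $n\ge100$. For each finite $m$ and all sufficiently small $\epsilon$, the worst-case number of evaluations of $\nabla^{p-1}f$ over $\F(L)$ is at least $c\,n\,\epsilon^{-(p+1)/p}$ times
\begin{itemize}
\item $m^{1/p}$ for the lazy update, and for PSB if $p$ is odd and $m\le n/100$;
\item $m^2$ for PSB if $p=2$;
\item $2^m/m$ for DFP, if \eqref{small} holds with $\gamma=2$.
\end{itemize}
For $m=1$, at most $Cn\epsilon^{-(p+1)/p}$ evaluations are needed. In each of these cases, restarting at every iteration is thus optimal up to a constant as $\epsilon\to0$, and the factor $n$ is sharp.
\end{corollary}
\begin{proof}
The lower bounds follow from Theorems~\ref{fd}, \ref{psb} and \ref{dfp}. The upper bound is Theorem~\ref{upper}(i) with $m=1$.
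\end{proof}

\section{Conclusion and Perspectives}\label{s:conc}

The variants of \texttt{ARp-approx} share the exponent of $\epsilon$, but they depend on the restart period in very different ways. The dependence is polynomial for lazy and PSB updates. For DFP with a small curvature threshold it is exponential, and for odd $p$ the restarts cannot be dropped even on strongly convex problems. In the cases of Corollary~\ref{calls}, improving the factor $n$ requires more than tuning $m$. For lazy and PSB updates, Theorem~\ref{upper}(iii) gives one remedy: if $L$ is known, the choice $m=n$ and $\sigma_0=8(p+1)nL$ recovers the factor $n^{1/p}$ of \cite{DG2}.

Our lower bounds concern the rule \eqref{sigma}, and Theorem~\ref{fd} also relies on the stepsize in \eqref{fdrule}. They do not cover methods that use function values to reject steps. We have not determined the dependence on $m$ for lazy updates with exact restarts, nor the exact exponent for PSB with $p\ge3$. For PSB with $p=3$, finite difference restarts and large $n$, our results place that exponent between $4/3$ and $4$.

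{\footnotesize
\begin{thebibliography}{99}
\bibitem{ABSZ} D.~Adil, B.~Bullins, A.~Sidford and C.~Zhang. Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786, 2025.
\bibitem{BGMST} E.~G. Birgin, J.~L. Gardenghi, J.~M. Mart\'inez, S.~A. Santos and Ph.~L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. \emph{Math. Program.}, 163, 2017.
\bibitem{BDM} C.~G. Broyden, J.~E. Dennis and J.~J. Mor\'e. On the local and superlinear convergence of quasi-Newton methods. \emph{J. Inst. Math. Appl.}, 12, 1973.
\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.
\bibitem{CGT} C.~Cartis, N.~I.~M. Gould and Ph.~L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. \emph{SIAM J. Optim.}, 20, 2010.
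\bibitem{CJW} C.~Cartis, S.~Jerad and K.~Welzel. On global rates for regularization methods based on secant derivative approximations. arXiv:2509.07580, 2025.
\bibitem{Dai} Y.-H. Dai. A perfect example for the BFGS method. \emph{Math. Program.}, 138, 2013.
\bibitem{DCJ} N.~Doikov, E.~M. Chayti and M.~Jaggi. Second-order optimization with lazy Hessians. In \emph{ICML}, 2023.
\bibitem{DG1} N.~Doikov and G.~N. Grapiglia. First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians. arXiv:2309.02412, 2023.
\bibitem{DG2} N.~Doikov and G.~N. Grapiglia. On the complexity of lower-order implementations of higher-order methods. arXiv:2510.07992, 2025.
\bibitem{GJT1} S.~Gratton, S.~Jerad and Ph.~L. Toint. Convergence properties of an objective-function-free optimization regularization algorithm, including an $\mathcal O(\epsilon^{-3/2})$ complexity bound. arXiv:2203.09947, 2022.
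\bibitem{GJT2} S.~Gratton, S.~Jerad and Ph.~L. Toint. A stochastic objective-function-free adaptive regularization method with optimal complexity. arXiv:2407.08018, 2024.
\bibitem{Liu} B.~Liu, Z.~Wang, Z.~Wen, L.~Zhang and Y.~Yuan. On the nonconvergence of the DFP method. arXiv:2608.21708, 2026.
\bibitem{NP} Yu.~Nesterov and B.~T. Polyak. Cubic regularization of Newton method and its global performance. \emph{Math. Program.}, 108, 2006.
\bibitem{WH} K.~Welzel and R.~A. Hauser. Approximating higher-order derivative tensors using secant updates. \emph{SIAM J. Optim.}, 34, 2024.
\bibitem{Wu} W.~Wu, H.~Zhang, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li and Z.~Lin. Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension. arXiv:2610.22208, 2026.
\end{thebibliography}}

\appendix
\section{Proof of Lemma~\ref{stair}}\label{app}

Here $c$ and $C$ depend only on $p$ and $\gamma$. Write $\hat s_k=s_k/r_k$.

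\paragraph{Form of the tensors.} Let $v_0=d_0$, and let $v_{k+1}$ be the image of $\hat s_k$ under the quarter turn that takes $d_k$ to $d_{k+1}$. Then $v_{k+1}\perp s_k$ and
\begin{equation}\label{turn}
\|v_{k+1}-d_{k+1}\|=\|\hat s_k-d_k\|.
\end{equation}
Since $P_ks_k=0$, we have $P_kx=(v_{k+1}\T x)z_k$ for all $x\in\R^2$, where
\[
z_k=v_{k+1}-\frac{y_k\T v_{k+1}}{y_k\T\hat s_k}\hat s_k.
\]
For $p\ge3$, \eqref{homog} then shows that $T_k=-\chi_kv_k^{\otimes p}$ for some scalar $\chi_k$, and we put $A_k=A$. For $p=2$, formula \eqref{secant} reads $T_{k+1}=P_k\T T_kP_k+y_ky_k\T/s_k\T y_k$. So $T_k=-\chi_kv_kv_k\T+A_k$, with $A_0=0$ and $A_{k+1}=y_ky_k\T/s_k\T y_k$.

Let $\rho_k=p\chi_k/\sigma_k$, so that $\rho_0=4$, and let $\omega_k=\chi_{k+1}/\chi_k$. For every $p\ge2$,
\begin{gather}
\omega_k=(v_k\T z_k)^p-\mathbf 1_{p=2}\frac{z_k\T A_kz_k}{\chi_k},\qquad\rho_{k+1}=\frac{\omega_k\rho_k}{1+r_k^q},\label{rec}\\
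\frac{p!}{\sigma_k}M_k(s)=\Big[\frac{\|s\|^q}q-\frac{\rho_k}p(v_k\T s)^p\Big]+\frac{p!}{\sigma_k}\Big(g_k\T s+\frac12s\T A_ks\Big).\label{norm}
\end{gather}
We prove by induction that, for all $j$,
\begin{equation}\label{ind}
\|\hat s_j-d_j\|\le\alpha,\qquad|r_j/\rho_j-1|\le\alpha,\qquad|\omega_j/\tau_j^p-1|\le\alpha.
\end{equation}
Assume \eqref{ind} for $j<k$.

\paragraph{Bounds on $\rho_j$ and $\sigma_j$.} By \eqref{growth}, if $\alpha\le\frac12$ is small enough, any four consecutive $\omega_j$ with $j<k$ have product at least $\gamma^{4p}$. Also $\Omega^{-1}\le\omega_j\le\Omega$ for a constant $\Omega\ge2$. From \eqref{rec},
\[
\rho_{j+1}\le\frac{2\Omega r_j}{1+r_j^q}\le2\Omega.
\]
Hence $r_j\le4\Omega$, and $\rho_j/\Omega'\le\rho_{j+1}\le\Omega\rho_j$ with $\Omega'=\Omega(1+(4\Omega)^q)$.

Choose $0<\rho_*\le4$ with $1+(2\Omega^3\rho_*)^q\le\gamma^p$, and let $j+4\le k$. If $\rho_j\le\rho_*$, then $r_j,\dots,r_{j+3}\le2\Omega^3\rho_*$, so $\rho_{j+4}\ge\rho_j$. Otherwise $\rho_{j+4}\ge\rho_*(\Omega')^{-4}$. Thus $\rho_j\ge\rho_*(\Omega')^{-4}$ whenever $4$ divides $j$. For all $j\le k$, we obtain
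\begin{equation}\label{range}
\rho_*(\Omega')^{-7}\le\rho_j\le2\Omega,\qquad\sigma_j=p\chi_j/\rho_j\ge c\,\sigma_0\gamma^{pj}.
\end{equation}
The definition of the data then gives $\|g_j\|\le C(j+1)$ and $\|A_j\|\le C$ for $j\le k$. The coefficients of the last term of \eqref{norm} at iteration $j$ are therefore bounded by $\eta_j=C(j+1)\gamma^{-pj}/\sigma_0$, and $\sum_j\eta_j\le C/\sigma_0$.

\paragraph{Location of the steps.} The bracket in \eqref{norm} is coercive. At iteration $j$, its global minimizers are $\rho_jv_j$ and, for even $p$, also $-\rho_jv_j$. Its Hessian at these points is $\rho_j^{p-1}I$. By \eqref{range}, $\rho_j$ lies in a fixed compact subset of $(0,\infty)$. So, for large $\sigma_0$, every global minimizer of $M_j$ lies in a neighbourhood of one of these points on which the bracket is uniformly strongly convex. The first-order condition then places it within $C\eta_j$ of that point.

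If $p$ is even, we are using Data I, and $M_j(s)-M_j(-s)=2g_j\T s$. A global minimizer must then have $g_j\T s\le0$. Since $g_j\T v_j\le-\tau/2$ for small $\alpha$, this excludes the neighbourhood of $-\rho_jv_j$. In all cases,
\[
\|s_j-\rho_jv_j\|\le C\eta_j\qquad(j\le k).
\]

\paragraph{Closing the induction.} The last bound gives $|r_k/\rho_k-1|\le C/\sigma_0$ and $\|\hat s_j-v_j\|\le C\eta_j$. Summing with the help of \eqref{turn}, we find that $v_k$ and $\hat s_k$ are within $C/\sigma_0$ of $d_k$, and that $v_{k+1}$ is within $C/\sigma_0$ of $d_{k+1}$. It follows that $y_k\T\hat s_k>0$ and that $y_k/(y_k\T\hat s_k)$ is within $C/\sigma_0$ of $d_k-\tau_kd_{k+1}$. Therefore
\[
\|z_k-(d_{k+1}+\tau_kd_k)\|\le C/\sigma_0.
\]
Since $\chi_k\ge c\sigma_0$, \eqref{rec} gives $|\omega_k/\tau_k^p-1|\le C/\sigma_0$. Thus \eqref{ind} holds for $j=k$ once $\sigma_0\ge C/\alpha$. The claims \eqref{st1} and \eqref{st2} follow from \eqref{rec}, \eqref{ind} and \eqref{range}. \qed

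\end{document}
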